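# Sharp sparsity conditions for inference on multiple precision matrices: the debiased group graphical lasso and the best procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing theory for the debiased group graphical lasso involves the maximum degree $d$ through $d^{3/2}$ when the coordinates are sub-Gaussian, and through $d$ when the whole vector is. We determine how far these conditions can be relaxed for an off-diagonal entry, with a fixed number of populations, comparable sample sizes and bounded eigenvalues.

First, take penalties of order $\sqrt{\log p/n}$ that meet an irrepresentability condition, and models having either small connected components or bounded covariance row sums. Let $\kappa$ bound the row sums of the inverse restricted Hessian. For $d$ and $\kappa$ above fixed constants, the debiased statistic is uniformly asymptotically normal if and only if $d\min(\kappa^2,d)\log p=o(\sqrt n)$. This threshold is the same for Gaussian and for coordinatewise sub-Gaussian data. At degrees just above $n^{1/4}$, the method can recover every signed edge and still reject a true hypothesis with probability tending to one.

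Second, suppose that linear combinations of at most $\ell$ coordinates are sub-Gaussian, that $p\ge d^{2+\epsilon}$, and that the asymptotic variances are of order one. Then some procedure gives uniform root-$n$ normal inference if and only if $d(1+\ell^{-1}\log d)\log p=o(\sqrt n)$, with or without irrepresentability. Thus the Gaussian threshold holds exactly when $\ell$ is at least of order $\log d$.

## 1 Introduction

A centred Gaussian vector in $\mathbb R^p$ with covariance $\Sigma$ has a graph whose edges are the non-zero off-diagonal entries of the precision matrix $\Omega=\Sigma^{-1}$. For other distributions, the same entries describe partial correlations. When $p$ is large, $\Omega$ is commonly estimated by the graphical lasso, which Ravikumar et al. (2011) analysed under an irrepresentability condition.

For $K$ related populations with sample covariances $\hat\Sigma^k$, Danaher et al. (2014) proposed the group graphical lasso. In the form studied here, $(\hat\Omega^1,\dots,\hat\Omega^K)$ minimizes

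$$\sum_{k}\{\operatorname{tr}(\hat\Sigma^k\Theta^k)-\log\det\Theta^k\}+\lambda\sum_k\sum_{i\ne j}|\Theta^k_{ij}|+\rho\sum_{i\ne j}\Big\{\sum_k(\Theta^k_{ij})^2\Big\}^{1/2}\tag{1}$$

over positive definite matrices. Bhowal et al. (2025) test linear hypotheses across the populations with the debiased estimates

$$\hat\Omega_d^k=2\hat\Omega^k-\hat\Omega^k\hat\Sigma^k\hat\Omega^k.\tag{2}$$

Following Janková and van de Geer (2015), they give two bounds on the remainder of (2). Their leading terms are

$$\kappa_\Gamma\,d^{3/2}\,\frac{\log p}{n}\qquad\text{and}\qquad\kappa_\Gamma^2\kappa_\Sigma\,d\,\frac{\log p}{n},\tag{3}$$

where $\kappa_\Gamma$ and $\kappa_\Sigma$ are matrix norms defined below. The first bound assumes sub-Gaussian coordinates and the second a sub-Gaussian vector. This suggests that the weaker tail condition costs a factor $\sqrt d$.

For Gaussian data, Ren et al. (2015) showed that the limit for root-$n$ estimation by any method is $d\log p\asymp\sqrt n$. Janková and van de Geer (2017) obtained normality under $d\log p=o(\sqrt n)$ for sub-Gaussian vectors by nodewise regression. Kuchibhotla and Chakrabortty (2022) developed upper bounds under both coordinatewise and joint tail conditions, and Lim et al. (2026) treated inference in linear models under coordinatewise conditions. To our knowledge, it has not been settled whether the factors in (3) are needed for the estimator (2), or how much joint sub-Gaussianity inference requires.

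In this work we answer both questions, under the assumptions of Subsection 1.2.

* **The estimator (2) is sensitive to $\kappa_\Gamma$ but not to the choice of tail condition.** Under the sample size condition (6), the remainder of a given entry is $O_p\{d\min(\kappa_\Gamma^2,d)\log p/n\}$ for sub-Gaussian coordinates. Gaussian examples attain this order. The test can therefore need $n\gg d^4\log^2p$ observations, although $n\gg d^2\log^2p$ suffices for other methods.
* **The best procedure needs no bound on $\kappa_\Gamma$ but is sensitive to the tails.** For $p\ge d^{2+\epsilon}$ and variances of order one, the exact cost of controlling only $\ell$ coordinates at a time is the factor $1+\ell^{-1}\log d$.

Subsection 1.2 gives the setup and three preliminary lemmas. Section 2 bounds the column errors of the solution of (1). Section 3 finds the threshold for the debiased estimates, and Section 4 finds the threshold over all procedures.

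### 1.1 Notations

For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry, $|||\cdot|||_\infty$ the largest absolute row sum, and $\|\cdot\|_{op}$ the spectral norm. For a random variable, $\|\cdot\|_{L_q}$ is its $L_q$ norm. A vector is $s$-sparse if it has at most $s$ non-zero entries. We set $\operatorname{sign}(0)=1$.

Population $k$ has covariance $\Sigma^k$ and precision matrix $\Omega^k$, with columns $\omega_i^k$. We put $W^k=\hat\Sigma^k-\Sigma^k$ and $\Gamma^k=\Sigma^k\otimes\Sigma^k$, and drop $k$ when it is fixed.

When the $\Omega^k$ have a common support, we denote it by $S$, with the diagonal included. Then $S_i=\{j:(i,j)\in S\}$, $N$ is the size of the largest connected component of the graph, and

$$\kappa_\Sigma=\max_k|||\Sigma^k|||_\infty,\qquad\kappa_\Gamma=\max_k|||(\Gamma^k_{SS})^{-1}|||_\infty.$$

Limits are taken as $n,p\to\infty$ with $\log p=o(n)$ and $1\le d<p$. A limit holds *uniformly* over a class if it holds along every sequence of models from the class. The letters $c,C$ denote positive constants that do not depend on $n,p,d,\ell$ or $\kappa$.

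### 1.2 Model setup

We observe $K$ independent samples. Sample $k$ consists of i.i.d. centred vectors $x_1^k,\dots,x_{n_k}^k$, and $\hat\Sigma^k=n_k^{-1}\sum_tx_t^k(x_t^k)^T$. Fix constants $K_1\ge11$ and $0<L\le1/4$.

**Definition 1.2.1** (Sub-Gaussianity of order $\ell$). A centred vector $x$ is sub-Gaussian of order $\ell$ if $\mathbb E\exp\{(v^Tx)^2/K_1^2\}\le2$ for every $\ell$-sparse unit vector $v$.

Up to the value of $K_1$, the orders $1$ and $p$ are the two conditions behind (3). We use throughout

$$u=\max(1,d/\ell),\qquad F=u(1+\log u),\qquad B=1+\frac{\log u}{\ell},\qquad D=dB.\tag{4}$$

These satisfy $1\le B\le F\le D\le d(1+\log d)$ and $D\asymp d(1+\ell^{-1}\log d)$.

**Assumption 1** (Eigenvalues and degree). Each $\Omega^k$ has eigenvalues in $[L,1/L]$ and at most $d$ non-zero off-diagonal entries per row.

**Assumption 2** (Sample sizes). $K$ is fixed, $n=\min_kn_k$, and $\max_kn_k\le Cn$.

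**Assumption 3** (Irrepresentability). The support $S$ is common, and for a fixed $\eta\in(0,1)$,
$$\max_k\max_{e\notin S}\|\Gamma^k_{eS}(\Gamma^k_{SS})^{-1}\|_1\le\eta.$$

For data that are sub-Gaussian of order $1$, Bernstein's inequality gives a constant $c_0=c_0(K_1)$ such that the event $\mathcal A=\{\max_k\|W^k\|_\infty\le\delta\}$, with $\delta=c_0\sqrt{\log p/n}$, has probability tending to one.

**Assumption 4** (Penalties). We have $\lambda=c_1\sqrt{\log p/n}$ and $\rho=c_2\sqrt{\log p/n}$ for constants $c_1>0$, $c_2\ge0$. With $\mu=\lambda+\rho+\delta$,

$$\eta\mu+\delta<\lambda+\rho/\sqrt K.\tag{5}$$

For example, (5) holds when $\eta=1-\alpha$, $\lambda+\rho=8\delta/\alpha$ and $\rho\le\alpha\lambda/2$. If $\eta<1/\sqrt K$, it holds for any ratio $\rho/\lambda$ once $c_1+c_2$ is large.

Condition (5) takes the place of the between-group condition of Bhowal et al. (2025). Their condition controls only the signed sums $\Gamma_{eS}\Gamma_{SS}^{-1}\mathbf 1$, and we do not rely on its sufficiency. Its left side is at most $\sqrt K\eta$, and our examples exist for every $\eta>0$. They can therefore be chosen to satisfy it whenever its right side is a positive constant.

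Fix an entry $(i,j)$ and a non-zero $a\in\mathbb R^K$. The target is $Y=\sum_ka_k\Omega_{ij}^k$. Put

$$\xi_t^k=(\omega_i^{kT}x_t^k)(\omega_j^{kT}x_t^k)-\Omega_{ij}^k,\qquad\sigma_k^2=\operatorname{var}(\xi_1^k),\qquad\mathrm{se}^2=\sum_k\frac{a_k^2\sigma_k^2}{n_k},$$

and let $\bar\xi^k$ be the average of the $\xi_t^k$.

**Lemma 1.1.** *Let $x$ be sub-Gaussian of order $\ell$ with $\|\Sigma\|_{op}\le1/L$, and let $C_0$ be a constant. For every $C_0d$-sparse unit vector $v$, every set $I$ with $|I|\le C_0d$, and every $q\ge2$,*

$$\|v^Tx\|_{L_q}\le C\sqrt{uq},\qquad\mathbb E(v^Tx)^4\le CF,\qquad\mathbb E\{(v^Tx)^2\|x_I\|_2^2\}\le CD.$$

*Proof.* Split $v$ into at most $Cu$ vectors that are $\ell$-sparse and have disjoint supports. Their Euclidean norms sum to at most $C\sqrt u$, which gives the first bound.

Now let $y=v^Tx$, $q=4+2\log u$ and $\vartheta=2/(q-2)$. Interpolation gives
$$\|y\|_{L_{2q/(q-2)}}\le\|y\|_{L_2}^{1-\vartheta}\|y\|_{L_q}^{\vartheta}\le C(uq)^{1/(q-2)}\le C.$$
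By Hölder's inequality, $\mathbb E(y^2z^2)\le C\|z\|_{L_q}^2$ for every random variable $z$. The choice $z=y$ gives the second bound.

Consider a set $I'$ of size $h\le\ell$. The unit sphere of $\mathbb R^{I'}$ has a $1/2$-net with at most $5^h$ points $w$, and $\|x_{I'}\|_2\le2\max_w|w^Tx|$. Hence $z=\|x_{I'}\|_2$ satisfies
$$\|z\|_{L_q}\le\|z\|_{L_{q+h}}\le C\,5^{h/(q+h)}\sqrt{q+h}\le C\sqrt{q+h}.$$
Partition $I$ into $\lceil|I|/\ell\rceil$ such sets and add the bounds. The total is at most $C\{|I|+q(1+|I|/\ell)\}\le CD$. ∎

**Lemma 1.2.** *Suppose Assumptions 1 and 2 hold, the data are sub-Gaussian of order $1$, $\min_k\sigma_k\ge c$, and $d\log p=o(\sqrt n)$. Then $\sum_ka_k\bar\xi^k/\mathrm{se}\Rightarrow\mathcal N(0,1)$, and the sample variance of the $\xi_t^k$ is $\sigma_k^2\{1+o_p(1)\}$.*

*Proof.* Lemma 1.1 gives $\|\xi\|_{L_q}\le Cdq$. So $\mathbb E[\xi^2\mathbf 1\{|\xi|>z\}]\le Cd^2\exp(-cz/d)$. Since $\sqrt n/d\gg\log p\ge\log d$, Lindeberg's condition holds. It implies both the central limit theorem and the weak law for $\xi^2/\sigma^2$. ∎

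**Lemma 1.3.** *Suppose each component of the graph consists of a clique together with further vertices whose neighbourhood is exactly that clique. Let $e=(i,j)\notin S$. Then $\|\Gamma_{eS}\Gamma_{SS}^{-1}\|_1$ is zero if $i,j$ are in different components, and otherwise equals*
$$\frac{\|\omega_i\|_1\|\omega_j\|_1}{\Omega_{ii}\Omega_{jj}}-1.$$

*Proof.* In the first case $\Gamma_{eS}=0$, because $\Sigma$ is block diagonal. In the second, $w=(\omega_i\otimes\omega_j)/(\Omega_{ii}\Omega_{jj})$ is supported on $S\cup\{e\}$ and has $w_e=1$. The vector $\Gamma w$ is supported on $\{e\}$. Thus $\Gamma_{SS}w_S+\Gamma_{Se}=0$, and the required norm is $\|w_S\|_1$. ∎

## 2 Convergence of the columns of the precision matrices

Let $\kappa\ge\max(1,\kappa_\Gamma)$ and define
$$d_\kappa=d\min(\kappa^2,d).$$
Write $\Delta^k=\hat\Omega^k-\Omega^k$, with columns $\Delta_i^k$, and $G^k=-\Sigma^k\Delta^k\Sigma^k$.

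**Theorem 2.1.** *Suppose Assumptions 1–4 hold, the data are sub-Gaussian of order $1$, and*

$$\big(d+\min\{N,\ \kappa_\Sigma^2d_\kappa\}\big)\sqrt{\log p/n}\to0.\tag{6}$$

*Then on $\mathcal A$, for large $n$ and every $k$:*

1. *$\hat\Omega^k$ is supported on $S$;*
2. *$\max_i\|\Delta_i^k\|_2^2\le Cd_\kappa\log p/n$;*
3. *$\|G^k\|_\infty\le2\mu$ and $\|(\hat\Omega^k)^{-1}-\Sigma^k-G^k\|_\infty=o(\mu)$.*

*Proof.* We use the primal-dual witness method (Wainwright, 2009; Ravikumar et al., 2011) along a path. For $t\in[0,1]$, let $(\tilde\Omega_t^k)_k$ minimize (1) among matrices supported on $S$, with $\Sigma^k+tW^k$ in place of $\hat\Sigma^k$ and with penalties $t\lambda,t\rho$.

The minimizer exists for $t<1$ because $\Sigma+tW\succ0$. For $t=1$, the trace term plus the lasso penalty is at least $\operatorname{tr}[\{(1-z)\hat\Sigma+z\operatorname{diag}\hat\Sigma\}\Theta]$ for small $z>0$. The matrix in braces is positive definite on $\mathcal A$, so the minimizer again exists. The objective is strictly convex in $\Theta$ and jointly continuous in $(t,\Theta)$. Hence the minimizer is unique and continuous in $t$. Also $\tilde\Omega_0=\Omega$.

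Within this proof, put $\Delta=\tilde\Omega_t-\Omega$, $G=-\Sigma\Delta\Sigma$, $E=\tilde\Omega_t^{-1}-\Sigma$ and $R=E-G$. Direct multiplication gives

$$\Sigma\Delta=-E\tilde\Omega_t,\qquad R=E\tilde\Omega_tE=\Sigma\Delta(\Sigma+E)\Delta\Sigma.\tag{7}$$

The optimality conditions give $\|E_S\|_\infty\le\mu$. Since $\Delta$ is supported on $S$,

$$\Delta_S=-\Gamma_{SS}^{-1}G_S,\qquad G_{S^c}=\Gamma_{S^cS}\Gamma_{SS}^{-1}G_S.\tag{8}$$

Suppose that $\|R\|_\infty\le\mu$ at some $t$. Then (8) gives $\|G\|_\infty\le2\mu$, $\|E\|_\infty\le3\mu$ and $\|\Delta\|_\infty\le2\kappa\mu$. Both $\Delta_i$ and $\omega_i$ are supported on $S_i$, so the first identity in (7) gives
$$L\|\Delta_i\|_2^2\le\Delta_i^T\Sigma\Delta_i\le3\mu(d+1)\|\Delta_i\|_2\,(L^{-1}+\|\Delta_i\|_2).$$
As $d\mu\to0$, this implies $\|\Delta_i\|_2\le Cd\mu$. Together with the entrywise bound,

$$\max_i\|\Delta_i\|_2^2\le Cd_\kappa\mu^2.\tag{9}$$

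We now bound $R$ in two ways. By (9), the entries of $\Delta(\Sigma+E)\Delta$ are at most $Cd_\kappa\mu^2$ in absolute value. Hence $\|R\|_\infty\le C\kappa_\Sigma^2d_\kappa\mu^2$.

If instead $N$ attains the minimum in (6), we use that $E$ is block diagonal. Then $\|E\|_{op}\le3N\mu\to0$, so $\|\tilde\Omega_t\|_{op}\le2/L$. The identity $R=E\tilde\Omega_tE$ gives $\|R\|_\infty\le CN\mu^2$.

By (6), the bound $\|R\|_\infty\le\mu$ therefore implies $\|R\|_\infty\le\epsilon_n\mu$, for a deterministic $\epsilon_n\to0$ that does not depend on $t$. Since $R=0$ at $t=0$, continuity gives $\|R\|_\infty\le\epsilon_n\mu$ on all of $[0,1]$.

At $t=1$, (8) and (5) give, for $e\notin S$ and large $n$,
$$|\{(\tilde\Omega_1^k)^{-1}-\hat\Sigma^k\}_e|\le\eta\mu+2\epsilon_n\mu+\delta<\lambda+\rho/\sqrt K.$$
A vector in $\mathbb R^K$ whose entries obey this bound can be written as $\lambda z+\rho z'$ with $\|z\|_\infty\le1$ and $\|z'\|_2\le1$. So the restricted solution satisfies the optimality conditions of (1), and it equals $\hat\Omega$. All three claims follow. ∎

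**Remark 1.** Condition (6) holds if $\kappa_\Sigma^3\kappa^2d\sqrt{\log p/n}\to0$, which is the type of requirement used in the earlier analyses. For components of size $O(d)$, it reduces to $d^2\log p=o(n)$.

## 3 Sharp results for the debiased group graphical lasso

Define $\mathrm{rem}^k$ and the statistic $T$ by
$$\hat\Omega_{d,ij}^k-\Omega_{ij}^k=-\bar\xi^k+\mathrm{rem}^k,\qquad T=\frac{\sum_ka_k\hat\Omega_{d,ij}^k-Y}{\mathrm{se}}.$$

**Theorem 3.1.** *Under the conditions of Theorem 2.1, $\mathrm{rem}^k=O_p(d_\kappa\log p/n)$ for any given entry $(i,j)$.*

*If also $\min_k\sigma_k\ge c$ and $d_\kappa\log p=o(\sqrt n)$, then $T\Rightarrow\mathcal N(0,1)$. This remains true when $\sigma_k^2$ is replaced by the sample variance of $(\hat\Omega^kx_t^k)_i(\hat\Omega^kx_t^k)_j$.*

*Proof.* Expanding (2) gives

$$\mathrm{rem}=-\Delta_i^T\Sigma\Delta_j-\Delta_i^TW\Delta_j-\Delta_i^TW\omega_j-\omega_i^TW\Delta_j.\tag{10}$$

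On $\mathcal A$, the first term is $O(d_\kappa\log p/n)$. The second is at most $(d+1)\delta\|\Delta_i\|_2\|\Delta_j\|_2=o(d_\kappa\log p/n)$.

The third term is at most $\|\Delta_i\|_2\|(W\omega_j)_{S_i}\|_2$. The set $S_i$ is not random, so Lemma 1.1 gives
$$\mathbb E\|(W\omega_j)_{S_i}\|_2^2\le n^{-1}\mathbb E\{(\omega_j^Tx)^2\|x_{S_i}\|_2^2\}\le CD/n.$$
The fourth term is symmetric to the third. Therefore

$$\mathrm{rem}=-\Delta_i^T\Sigma\Delta_j+o_p\Big(\frac{d_\kappa\log p}n\Big)+O_p\Big(\frac{\sqrt{Dd_\kappa\log p}}n\Big).\tag{11}$$

Since $D\le d(1+\log d)\le Cd_\kappa\log p$, the remainder bound follows. Lemma 1.2 then gives the normal limit.

For the last claim, the difference between $(\hat\Omega x)_i(\hat\Omega x)_j$ and $(\Omega x)_i(\Omega x)_j$ is at most
$$\|\Delta_i\|_2\|x_{S_i}\|_2|\omega_j^Tx|+\|\Delta_j\|_2\|x_{S_j}\|_2|\omega_i^Tx|+\|\Delta_i\|_2\|\Delta_j\|_2\|x_{S_i}\|_2\|x_{S_j}\|_2.$$
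By Lemma 1.1 and Markov's inequality, its empirical root mean square is
$$O_p\big\{(Dd_\kappa\log p/n)^{1/2}+d\,d_\kappa\log p/n\big\}=o_p(1).$$
The two sample standard deviations thus differ by $o_p(1)$, and Lemma 1.2 applies. ∎

The next theorem shows that the order $d_\kappa\log p/n$ is attained by Gaussian data whose graph is recovered exactly.

**Theorem 3.2.** *Let Assumptions 2 and 4 hold and let $(i,j)=(1,2)$. There is an integer $m_0=m_0(\eta)$ with the following property. Suppose $m$ is an integer with*
$$m_0\le m\le(d-1)/2,\qquad md^2\log p=o(n).$$
*Then there are Gaussian populations satisfying Assumptions 1 and 3, with $N\le d+1$, $\kappa_\Gamma\le2\sqrt m$ and $\Omega_{12}^1=\dots=\Omega_{12}^K\ne0$, such that with probability tending to one:*

1. *every $\hat\Omega^k$ has the same support and signs as $\Omega^k$;*
2. *$\sum_ka_k\,\mathrm{rem}^k\le-c\,md\log p/n$.*

*In particular, $T\to-\infty$ in probability if $md\log p/\sqrt n\to\infty$.*

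*Proof.* **The model.** Let $h=\lfloor(d-1)/2\rfloor\ge d/4$ and $\tau=\eta/20$. Take disjoint sets $U,V\subset\{3,\dots,p\}$ of sizes $m$ and $h$. Population $k$ uses the sign $s=\operatorname{sign}(a_k)$.

Its precision matrix has unit diagonal. For $i\in U$ and distinct $l,l'\in V$, the other non-zero entries are, up to symmetry,
$$\Omega_{12}=\tau,\quad\Omega_{1i}=\frac\tau{\sqrt m},\quad\Omega_{2i}=\frac{s\tau}{\sqrt m},\quad\Omega_{il}=\frac\tau{h\sqrt m},\quad\Omega_{1l}=\Omega_{2l}=\Omega_{ll'}=\frac\tau h.$$
The only non-trivial component has $N=m+h+2\le d+1$ vertices. The entries involving $V$ have row sums at most $3\tau$. Hence $\|\Omega-I\|_{op}\le\tau+\sqrt2\tau+3\tau\le0.3$, and Assumption 1 holds.

The set $\{1,2\}\cup V$ is a clique, and $\|\omega_i\|_1=1+3\tau/\sqrt m$ for $i\in U$. Lemma 1.3 gives

$$\max_{e\notin S}\|\Gamma_{eS}\Gamma_{SS}^{-1}\|_1\le7\tau/\sqrt m\le\eta.\tag{12}$$

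Every column other than the first two has $\ell_1$ norm at most $1+3\tau$. With $w=\tau m^{-1/2}\mathbf 1_U$, the first two columns are

$$\omega_1=w+r_1,\qquad\omega_2=sw+r_2,\qquad\|w\|_1=\tau\sqrt m,\quad\|r_1\|_1=\|r_2\|_1=1+2\tau.\tag{13}$$

To bound $\kappa_\Gamma$, let $\|z\|_\infty\le1$. Let $Q$ be the matrix supported on $S$ with $Q_S=\Gamma_{SS}^{-1}z$, and put $Z=\Sigma Q\Sigma$. Then $Z_S=z$, and (12) bounds the other entries of $Z$. As $U$ contains no edges, $|w^TZw|\le\tau^2(1+7\tau\sqrt m)$. We have $Q_{ij}=\omega_i^TZ\omega_j$. Expand this by (13), and bound every term other than $w^TZw$ by a product of $\ell_1$ norms. This gives $\|Q\|_\infty\le2\sqrt m$.

Theorem 2.1 therefore applies with $\kappa=2\sqrt m$, for which $d_\kappa\le4md$. We work on $\mathcal A$ from now on.

**Recovery of the signs.** Since $\Delta=-\Omega G\Omega$, we have $|\Delta_{ij}|\le2\mu\|\omega_i\|_1\|\omega_j\|_1$. There are three kinds of edge.

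| Endpoints in $\{1,2\}$ | Error at most | Absolute weight at least |
|---|---|---|
| none | $C\mu$ | $\tau/(h\sqrt m)$ |
| one | $C\sqrt m\,\mu$ | $\tau/h$ |
| two | $Cm\mu$ | $\tau$ |

In each case the relative error is at most $Cd\sqrt m\,\mu\to0$. With part 1 of Theorem 2.1, this proves the first claim.

**The bias.** For $i\in U$ and $l\in V$, the entry $\Omega_{il}^k$ is positive and does not depend on $k$. So the lasso subgradient at $(i,l)$ is $1$, and the group subgradient is $K^{-1/2}+o(1)$, uniformly in $i,l$. The optimality conditions, part 3 of Theorem 2.1 and (5) give, for large $n$,
$$G_{il}=W_{il}+\lambda+\rho/\sqrt K+o(\mu)\ge\eta\mu.$$
Thus $y=Gw$ has $y_l\ge\tau\eta\sqrt m\,\mu$ for all $l\in V$, and
$$\|y\|_2\ge\tau\eta\sqrt{mh}\,\mu.$$

The matrix $G$ is block diagonal and $N\le4h$. Hence $\|Gr_j\|_2\le2\mu(1+2\tau)\sqrt N\le5\sqrt h\,\mu$ for $j=1,2$. If $m\ge m_0=\lceil(50/(\tau\eta))^2\rceil$, this is at most $\|y\|_2/10$. By (13),
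$$s\,\Delta_1^T\Sigma\Delta_2=(y+Gr_1)^T\Omega(y+sGr_2)\ge(0.7-1.3\times0.21)\|y\|_2^2\ge c\,md\,\mu^2.$$

Gaussian data are sub-Gaussian of order $p$, so (11) holds with $D=d$. Its last two terms are then $o_p(md\log p/n)$. Since $s=\operatorname{sign}(a_k)$, the second claim follows.

Finally, $\sigma_k^2=1+\tau^2$ and the $\xi_t^k$ have bounded fourth moments. So $\mathrm{se}\asymp n^{-1/2}$ and $\sum_ka_k\bar\xi^k/\mathrm{se}\Rightarrow\mathcal N(0,1)$. This gives the statement about $T$. ∎

**Corollary 3.3.** *Let Assumptions 2 and 4 hold, with $(i,j)=(1,2)$, $d\ge2m_0+1$ and $\kappa\ge2\sqrt{m_0}$. Fix $C_0$. Consider the models that are sub-Gaussian of order $1$, satisfy Assumptions 1 and 3, have $\kappa_\Gamma\le\kappa$ and $\min_k\sigma_k\ge1/2$, and have either $N\le d+1$ or $\kappa_\Sigma\le C_0$. Then $T\Rightarrow\mathcal N(0,1)$ uniformly over this class if and only if*

$$d\min(\kappa^2,d)\log p=o(\sqrt n).\tag{14}$$

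*The same equivalence holds for the Gaussian models in the class.*

*Proof.* On this class (14) implies (6), so Theorem 3.1 gives sufficiency.

Conversely, suppose $d_\kappa\log p\ge c\sqrt n$ along a subsequence. Call a pair of integers $(m,d')$ admissible if $d'\le d$ and $m_0\le m\le\min\{\kappa^2/4,(d'-1)/2\}$. The largest admissible product $md'$ is at least $cd_\kappa$. We can pass from that pair to $(m_0,2m_0+1)$ through admissible pairs by unit steps, and each step changes the product by a factor of at most two. So some admissible pair has
$$c\sqrt n/\log p\le md'\le C(1+\sqrt n/\log p).$$
For this pair, $md'^2\log p/n\le C(\log p/n+1/\log p)\to0$. Theorem 3.2, applied with $d'$, gives Gaussian models in the class for which $\liminf\mathbb P(T\le0)>1/2$ along the subsequence. ∎

**Remark 2.** Take $K=2$, $a=(1,-1)$, $p=n$, $d=\lfloor n^b\rfloor$ with $1/4<b<1/3$, and $m=\lfloor(d-1)/2\rfloor$. The hypothesis $\Omega_{12}^1=\Omega_{12}^2$ is true. The plug-in variance $\hat\Omega_{11}\hat\Omega_{22}+\hat\Omega_{12}^2$ is consistent by Theorem 2.1. So the test of Bhowal et al. (2025) rejects with probability tending to one. This does not contradict their theorem, whose sparsity condition includes $\kappa_\Gamma$. It shows that $\kappa_\Gamma$ cannot be dropped from that condition.

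**Remark 3.** We have $d_\kappa=\kappa d^{3/2}\min(\kappa/\sqrt d,\sqrt d/\kappa)$. For a given entry, the first expression in (3) therefore has the correct worst-case order only when $\kappa\asymp\sqrt d$, and there Gaussian data already attain it. When $\kappa_\Gamma$ and $\kappa_\Sigma$ are bounded, $d\log p=o(\sqrt n)$ suffices under either tail condition.

## 4 Statistical inference by arbitrary procedures under sub-Gaussianity of order $\ell$

We now allow any estimator. The upper bound uses neither irrepresentability, a common support, nor bounds on $\kappa_\Gamma$ and $\kappa_\Sigma$. Its initial estimate is the median-of-means hard thresholding method of Liu et al. (2019), run on geometrically growing batches. Its correction is (2) with cross-fitting, as in Chernozhukov et al. (2018). The dependence on $\ell$ comes from Lemma 1.1.

**Theorem 4.1.** *Suppose Assumptions 1 and 2 hold and the data are sub-Gaussian of order $\ell$. There are estimators $\check\Omega_{ij}^k$, computable in polynomial time from the data, $d$ and $L$, such that*
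$$\mathbb E|\check\Omega_{ij}^k-\Omega_{ij}^k+\bar\xi^k|\le CD\log p/n.$$
*If $D\log p=o(\sqrt n)$ and $\min_k\sigma_k\ge c$, there is also an estimator $\widehat{\mathrm{se}}=\mathrm{se}\{1+o_p(1)\}$ with $(\sum_ka_k\check\Omega_{ij}^k-Y)/\widehat{\mathrm{se}}\Rightarrow\mathcal N(0,1)$.*

*Proof.* **Initial estimate of $\omega_i$.** Split a sample into two nearly equal parts, and use one of them, of size $n'$. Put $\gamma=1-L^4$ and $d'=\lceil(1+L^{-4})(d+1)\rceil$. Let $g$ be the least odd integer not below $4+\log_2p$.

Let $t_*$ be the largest integer with $(1-\gamma)\gamma^{t_*-1}n'/g\ge1$. It is positive for large $n$. Step $t=1,\dots,t_*$ uses $g$ fresh blocks, each of size
$$m_t=\lfloor(1-\gamma)\gamma^{t_*-t}n'/g\rfloor.$$
At most $n'$ observations are used in total.

Start from $v_0=0$. At step $t$, let $\hat q$ be the coordinatewise median of the $g$ block means of $x(x^Tv_{t-1})$. Set $z=v_{t-1}-L(\hat q-e_i)$, where $e_i$ is the $i$th basis vector. Keep the $d'$ entries of $z$ that are largest in absolute value, obtaining $z'$. Project $z'$ onto the Euclidean ball of radius $1/L$ to obtain $v_t$.

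Let $I$ be the union of the kept indices and the support of $\omega_i$. At most $d+1$ indices of $I$ are discarded. If any is discarded, then at least $d'-d-1$ kept indices lie outside the support of $\omega_i$, and each carries an entry at least as large. Hence
$$\|z'-z_I\|_2^2\le\frac{d+1}{d'-d-1}\|(z-\omega_i)_I\|_2^2\le L^4\|(z-\omega_i)_I\|_2^2.$$
Write $\varphi=\hat q-\Sigma v_{t-1}$, so that $z-\omega_i=(\mathrm{Id}-L\Sigma)(v_{t-1}-\omega_i)-L\varphi$. The ball contains $\omega_i$, and $\|\mathrm{Id}-L\Sigma\|_{op}\le1-L^2$. Therefore

$$\|v_t-\omega_i\|_2\le(1+L^2)\|(z-\omega_i)_I\|_2\le\gamma\|v_{t-1}-\omega_i\|_2+C\|\varphi_I\|_2.\tag{15}$$

Condition on $v_{t-1}$. Let $\varsigma_l^2=\mathbb E\{x_l^2(x^Tv_{t-1})^2\}$ and $M=\max_l\sqrt{m_t}|\varphi_l|/\varsigma_l$, with $0/0=0$. A median deviates only if more than half of the block means do. Chebyshev's inequality thus gives
$$\mathbb P(M>b)\le p(2/b)^g\le(2/b)^4\qquad(b\ge4),$$
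so $\mathbb EM^2\le17$.

Lemma 1.1 gives $\sum_{l\in I}\varsigma_l^2\le CD$ for every possible $I$. Hence $\mathbb E\|\varphi_I\|_2^2\le CD/m_t$. Take $L_2$ norms in (15) and iterate. Since $\gamma^{t_*}\le Cg/n'$, the estimate $\hat\omega_i=v_{t_*}$ satisfies

$$(\mathbb E\|\hat\omega_i-\omega_i\|_2^2)^{1/2}\le\frac{\gamma^{t_*}}L+C\sqrt{\frac{Dg}{n'}}\sum_{t\le t_*}\gamma^{(t_*-t)/2}\le C\sqrt{\frac{D\log p}n}.\tag{16}$$

**Debiasing.** For each observation $x_t$, take $\hat\omega_i,\hat\omega_j$ from the part of the sample that does not contain it. Let $\check\Omega_{ij}$ be the average of
$$f_t=(\hat\omega_i)_j+(\hat\omega_j)_i-(\hat\omega_i^Tx_t)(\hat\omega_j^Tx_t).$$
Put $h_i=\hat\omega_i-\omega_i$ and $\phi_t=f_t-\Omega_{ij}+\xi_t$.

Given one part, the $\phi_t$ in the other part are i.i.d. with mean $-h_i^T\Sigma h_j$. Their variance is that of $(h_i^Tx)(\hat\omega_j^Tx)+(\omega_i^Tx)(h_j^Tx)$. By Lemma 1.1 and the Cauchy–Schwarz inequality, it is at most $CF(\|h_i\|_2^2+\|h_j\|_2^2)$. From (16) and $F\le D$,
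$$\mathbb E|\bar\phi|\le C\frac{D\log p}n+C\frac{\sqrt{FD\log p}}n\le C\frac{D\log p}n.$$

Since $\|h_i\|_2\le2/L$, we also have $\mathbb E\phi_t^2\le CFD\log p/n$. This tends to zero if $D\log p=o(\sqrt n)$. The sample standard deviations of the $f_t$ and the $\xi_t$ then differ by $o_p(1)$. Use the former to define $\widehat{\mathrm{se}}$, and apply Lemma 1.2. ∎

The lower bound uses a mixture over unknown neighbour sets, as in Ren et al. (2015). Here the two endpoints of the tested edge interact with these neighbours only on two disjoint rare events. This makes the neighbours harder to find while keeping $\sigma_k$ bounded.

**Theorem 4.2.** *Let Assumption 2 hold, with $(i,j)=(1,2)$. Fix $\eta\in(0,1)$ and $\epsilon>0$, and suppose $d\ge4$ and $p\ge d^{2+\epsilon}$. There are finite families $\mathcal F_+,\mathcal F_-$ of models such that:*

1. *every model is sub-Gaussian of order $\ell$, satisfies Assumptions 1 and 3, and has $(1,2)\in S$ and $1\le\sigma_k\le2$;*
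2. *$Y=\pm y$ on $\mathcal F_\pm$, where $y\ge c\min\{D\log p/n,\ 1/B\}$;*
3. *the total variation distance between the two uniform mixtures of the laws of the data tends to zero.*

*Proof.* **The model.** Put $m=\lfloor(d-1)/3\rfloor\ge d/6$, $p'=p-2m-2$, $n_+=\sum_kn_k$, $\tau=\eta/20$ and $\pi=1/(2F)$. Define
$$\theta=\min\Big\{\frac\epsilon{24(2+\epsilon)}\frac{D\log p}{n_+},\ \frac{\tau^2}B\Big\},\qquad\beta=\sqrt{\frac\theta m},\qquad r=\frac\beta{\sqrt{B\pi}}.$$
Then $r^2=2F\theta/(mB)\le12\theta<1$.

Fix an $m$-subset $\mathcal T$ of $\{1,\dots,p'\}$ and a sign $s$, and set $(s_0,s_1,s_2)=(0,1,s)$. Let $J\in\{0,1,2\}$ have $\mathbb P(J=1)=\mathbb P(J=2)=\pi$. Given $J$, let $\chi_1,\dots,\chi_{p'}$ be independent signs with means $rs_J\mathbf 1\{l\in\mathcal T\}$.

Independently, take a symmetric sign $\varepsilon$ and standard Gaussians $x_1,x_2\in\mathbb R$, $g_1,g_2\in\mathbb R^m$ and $g'\in\mathbb R^{p'}$. With $\iota=m^{-1/2}\mathbf 1\in\mathbb R^m$, define for $j=1,2$ and $l\le p'$
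$$H_j=\pi^{-1/2}\varepsilon\mathbf 1\{J=j\},\qquad Z_j=(I-\iota\iota^T)g_j+H_j\iota,$$
$$U_j=Z_j+\tau x_j\iota,\qquad V_l=g_l'+\sqrt B\,\varepsilon\chi_l\mathbf 1\{J\ne0\}.$$
One observation is $x=(x_1,x_2,U_1,U_2,V)\in\mathbb R^p$.

The family $\mathcal F_\pm$ is indexed by $\mathcal T$. All populations use the same $\mathcal T$, and population $k$ uses $s=\pm\operatorname{sign}(a_k)$.

**The precision matrix.** Let $\tilde\chi_l=\chi_l-\mathbb E(\chi_l\mid J)$ and
$$\zeta_l=V_l-\beta\mathbf 1\{l\in\mathcal T\}(H_1+sH_2)=g_l'+\sqrt B\,\varepsilon\tilde\chi_l\mathbf 1\{J\ne0\}.$$
Given $(J,\varepsilon)$, the $\zeta_l$ are independent and centred. Their unconditional variances lie in $[1,2]$ because $2\pi B\le1$. On $\mathcal T$ they equal $\nu=1+2\pi B(1-r^2)$.

The vector $(x_1,x_2,Z_1,Z_2)$ has identity covariance and is uncorrelated with $\zeta$. Regard $Z_j=U_j-\tau x_j\iota$, $H_j=\iota^TZ_j$ and $\zeta$ as linear functions of $x$. Then

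$$x^T\Omega x=x_1^2+x_2^2+\|Z_1\|_2^2+\|Z_2\|_2^2+\sum_l\zeta_l^2/\operatorname{var}(\zeta_l).\tag{17}$$

In particular, $\Omega_{12}=s\tau^2\theta/\nu$. This proves claim 2, with $y=\|a\|_1\tau^2\theta/\nu$.

The linear map from $(x_1,x_2,Z_1,Z_2,\zeta)$ to $x$ is within $\tau+\sqrt{2\theta}\le1/4$ of the identity in spectral norm. So the eigenvalues of $\Sigma$ lie in $[9/16,25/8]$.

By (17), the first $2m+2$ coordinates form a clique. The only off-diagonal entries with two contributions join $x_j$ to $U_j$, and both contributions are negative. Each $V_l$ with $l\in\mathcal T$ has exactly this clique as its neighbourhood, and the other $V_l$ are isolated. The maximum degree is $3m+1\le d$.

The column of $V_l$ for $l\in\mathcal T$, divided by its diagonal entry, has $\ell_1$ norm $1+2\beta(\sqrt m+\tau)\le1+4\tau$. Since $(1+4\tau)^2-1\le\eta$, Lemma 1.3 gives Assumption 3.

**The variance.** Let $Q=\beta\nu^{-1}\sum_{l\in\mathcal T}\zeta_l$. Differentiating (17) gives $\omega_j^Tx=x_j+\tau A_j$, where $A_j=s_jQ-H_j$. The pair $(A_1,A_2)$ is independent of $(x_1,x_2)$, so
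$$\sigma^2=1+\tau^2(\mathbb EA_1^2+\mathbb EA_2^2)+\tau^4\operatorname{var}(A_1A_2).$$
By Hoeffding's lemma, given $(J,\varepsilon)$ the variable $Q$ is centred and sub-Gaussian with variance proxy $\theta(1+B)\le1$. Its conditional second and fourth moments are therefore at most $1$ and $16$, and $\mathbb EA_j^2\le2$.

Since $H_1H_2=0$, we have $A_1A_2=sQ^2-Q(sH_1+H_2)$. Its $L_2$ norm is at most $4+\sqrt2$. Hence $1\le\sigma\le2$.

**The tails.** For an $\ell$-sparse unit vector $v$, write $v^Tx$ as a centred Gaussian variable of variance at most $2$, plus
$$X=H_1v^Tw_1+H_2v^Tw_2+\sqrt B\,\varepsilon\mathbf 1\{J\ne0\}X_0,\qquad X_0=\sum_lv_{V_l}\tilde\chi_l.$$
Here $w_j$ equals $\iota$ on the block $U_j$, equals $s_j\beta$ on the $V_l$ with $l\in\mathcal T$, and is zero elsewhere.

The entries of $w_j$ are at most $m^{-1/2}$ in absolute value, and $\|w_j\|_2^2\le2$. So $(v^Tw_j)^2\le\min(2,\ell/m)\le6/u$. Also $|X_0|\le2\sqrt\ell$, which by (4) gives $BX_0^2\le X_0^2+4\log u$. It follows that
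$$X^2\le\mathbf 1\{J\ne0\}\{32(1+\log u)+2X_0^2\}.$$
Given $J$, the variable $X_0$ has variance proxy $1$. Therefore
$$\mathbb E\exp(X^2/32)\le1+F^{-1}\exp(1+\log u)(1-1/8)^{-1/2}\le4.$$
By Jensen's inequality, the $\psi_2$ norm of $X$ is at most $8$. That of the Gaussian part is at most $3$. As $K_1\ge11$, claim 1 is proved.

**The distance between the mixtures.** The data are a function of the latent variables, and this function does not depend on $\mathcal T$, $s$ or $r$. It suffices to compare each latent mixture with the latent law for $r=0$.

Condition on the values of $J$ in all $n_+$ observations, whose distribution is the same under every law. Let $n_*$ of these values be non-zero. Under the reference law, the likelihood ratios for $\mathcal T$ and $\mathcal T'$ have inner product $(1+r^2)^{n_*|\mathcal T\cap\mathcal T'|}$.

For independent uniform $m$-subsets and $z\ge0$,
$$\mathbb E(1+z)^{|\mathcal T\cap\mathcal T'|}\le\sum_b\binom mb\Big(\frac{zm}{p'}\Big)^b\le\exp(zm^2/p').$$
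So the conditional chi-squared divergence is at most $\exp(\Lambda)-1$, where $\Lambda=m^2(1+r^2)^{n_*}/p'$. The conditional total variation distance is then at most $\sqrt\Lambda$; this is trivial if $\Lambda>1$.

Finally, $2\pi r^2\le12\theta/D$, $m^2\le p^{2/(2+\epsilon)}$ and $p'\ge p/2$. Hence
$$\mathbb E\Lambda=\frac{m^2}{p'}(1+2\pi r^2)^{n_+}\le2p^{-\epsilon/(4+2\epsilon)}\to0.$$
Jensen's inequality and the triangle inequality give claim 3. ∎

**Corollary 4.3.** *Let Assumption 2 hold, with $(i,j)=(1,2)$, $4\le d\le n$ and $p\ge d^{2+\epsilon}$. Consider the models that are sub-Gaussian of order $\ell$, satisfy Assumption 1, and have $1/2\le\sigma_k\le2$ for all $k$. There are statistics $\hat Y$ and $\widehat{\mathrm{se}}>0$ such that, uniformly over this class,*
$$\widehat{\mathrm{se}}=O_p(n^{-1/2})\qquad\text{and}\qquad(\hat Y-Y)/\widehat{\mathrm{se}}\Rightarrow\mathcal N(0,1),$$
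*if and only if*

$$d\Big(1+\frac{\log d}\ell\Big)\log p=o(\sqrt n).\tag{18}$$

*The equivalence is unchanged if Assumption 3 is also imposed.*

*Proof.* Theorem 4.1 gives sufficiency.

Conversely, suppose such statistics exist, and put $T_\pm=(\hat Y\mp y)/\widehat{\mathrm{se}}$. By uniformity, $T_\pm\Rightarrow\mathcal N(0,1)$ under the mixture over $\mathcal F_\pm$. By claim 3 of Theorem 4.2, both limits hold under the mixture over $\mathcal F_+$.

Let $\Phi$ be the standard normal distribution function. The variable $\Phi(T_-)-\Phi(T_+)$ is non-negative, and its mean tends to zero. As $T_\pm$ are tight, $T_--T_+=2y/\widehat{\mathrm{se}}\to0$ in probability. Thus $\sqrt n\,y\to0$. Since $B\le1+\log n$, claim 2 of Theorem 4.2 forces $D\log p=o(\sqrt n)$. ∎

**Remark 4.** For $\ell=1$, condition (18) is $d\log d\log p=o(\sqrt n)$. In the absence of bounds on $\kappa_\Gamma$, the factor $d^{3/2}$ can therefore be lowered to $d\log d$ by changing the estimator, and no further. The left side of (18) has the Gaussian order $d\log p$ exactly when $\ell\ge c\log d$. Control of about $\log d$ coordinates at a time is thus enough, although the residual $\omega_i^Tx$ combines up to $d+1$ of them.

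## 5 Conclusion

We have found two exact sparsity thresholds for inference on an off-diagonal entry across a fixed number of populations. Over the class of Corollary 3.3, the debiased group graphical lasso is valid exactly under (14). Its loss relative to the Gaussian threshold comes from accumulated shrinkage bias. This loss can be a full factor of $d$, even for Gaussian data with exact recovery of the graph. Over the class of Corollary 4.3, the threshold for all procedures is (18), and irrepresentability does not relax it.

The first threshold concerns penalties satisfying Assumption 4. We have not determined it for graphs that have both large components and unbounded $\kappa_\Sigma$. The procedure attaining the second threshold uses known bounds on the degree and the eigenvalues, and its constants have not been optimized.
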